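# Learning from Instance-Dependent Corruption: A Short Proof of AUC Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that binary labels are flipped most often near the decision boundary. Why should a scorer that ranks the corrupted data well also rank the clean data well? Menon, van Rooyen and Natarajan (2016) proved that it does under their BCN⁺ noise model, through a regret bound for the area under the ROC curve (AUC). We give a short, self-contained proof with the same constant, in two steps. First, the corrupted class-probability function is a multiple of the clean one plus a monotone remainder. Second, on monotone functions, the unnormalised ranking regret is linear and nonnegative. We also recover that paper's other two guarantees, for classification and for the Isotron.

## 1 Ranking with label noise: from pairwise estimates to a monotone remainder

In learning with label noise, one trains on a corrupted distribution $\bar D$ and is evaluated on a clean distribution $D$. Menon, van Rooyen and Natarajan (2016), henceforth MvRN, studied flip probabilities that vary with both the instance and the label. Their main theorem for such noise is that, under the BCN⁺ model, every scorer $s$ satisfies

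$$
\mathrm{reg}_{\rm rank}(s;D)\le \frac{\bar\pi(1-\bar\pi)}{\pi(1-\pi)}\cdot\frac{1}{1-2\rho_{\max}}\cdot \mathrm{reg}_{\rm rank}(s;\bar D). \tag{1}
$$

Here $\pi,\bar\pi$ are the two base rates, and $2\rho_{\max}$ bounds the sum of the two flip probabilities.

Their proof compares the class-probability functions $\eta$ and $\bar\eta$ on pairs of instances, using two expansions with different error terms. For constant flip probabilities this work is unnecessary, since $\bar\eta$ is then a multiple of $\eta$ plus a constant. Can the general case be handled in the same way?

We show that it can, once "constant" is replaced by "monotone". Specifically:

- for the main theorem, we prove that:
  - the remainder $\bar\eta-(1-2\rho_{\max})\,\eta$ is monotone, as can be read off from a single identity (Lemma 1);
  - discarding this remainder from a nonnegative linear functional gives (1) (Theorem 4);
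- for the companion results, we derive the classification bounds (Proposition 2), order preservation (Corollary 3), and the guarantees for single-index models (Propositions 5 and 6).

Complete proofs are in the appendices. The proof of (1) uses no outside result. The Isotron application uses the learning guarantee of Kakade et al. (2011), as it does in MvRN.

## 2 Background and notation

### 2.1 Classification and ranking from binary labels

A distribution $D$ on $\mathcal X\times\{\pm1\}$ is specified by its marginal $M$ and its class-probability function $\eta(x)=\mathbb P(Y=1\mid X=x)$. Its base rate $\pi=\mathbb E[\eta]$ is assumed to lie in $(0,1)$. Its class-conditional distributions are $dP=\eta\,dM/\pi$ and $dQ=(1-\eta)\,dM/(1-\pi)$. Unlabelled expectations are over independent $X,X'\sim M$. All functions on $\mathcal X$ are measurable, and $\operatorname{sign}(0)=0$.

A loss $\ell_{\pm1}\colon\mathbb R\to\mathbb R_+$ has conditional risk $L(p,v)=p\,\ell_1(v)+(1-p)\,\ell_{-1}(v)$. The excess risk, or regret, of a scorer $s\colon\mathcal X\to\mathbb R$ is

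$$
\mathrm{reg}(s;D,\ell)=\mathbb E[r],\qquad r(x)=L(\eta(x),s(x))-\inf_v L(\eta(x),v).
$$

The zero-one loss is $\ell^{01}_y(v)=\frac12(1-y\operatorname{sign}v)$. The ranking risk, which is one minus the AUC with ties counted as one half, is

$$
R_{\rm rank}(s;D)=\mathbb E_{X\sim P,\,X'\sim Q}\big[\ell^{01}_1(s(X)-s(X'))\big].
$$

We write $\mathrm{reg}_{\rm rank}(s;D)$ for its excess over the infimum among all scorers.

### 2.2 Existing work on regret under noisy labels

Three lines of work bear on our argument.

1. *Class-conditional noise.* Natarajan et al. (2013) proved classification guarantees for constant flip probabilities. Menon et al. (2015) showed that the clean and corrupted AUC are then affinely related.
2. *Instance-dependent noise.* Ghosh et al. (2015) studied losses whose two components have constant sum. MvRN proved the results revisited here. Cannings et al. (2018) extended their zero-one bound to label-dependent noise.
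3. *Bipartite ranking.* Clémençon et al. (2008) gave a pairwise formula for the ranking regret; see also Agarwal (2012).

MvRN's paper later appeared in a journal (Menon et al., 2018). Our numbering and comparisons refer to the arXiv text, and we have not checked them against the journal text. We know of no independent proof of (1).

### 2.3 Single-index models

For $\mathcal X\subseteq\mathbb R^d$, let $\mathrm{SIM}(L,W)$ consist of the functions $x\mapsto u(\langle w^*,x\rangle)$, where $\|w^*\|\le W$ and $u\colon\mathbb R\to[0,1]$ is non-decreasing and $L$-Lipschitz. We write $\mathbb B^d$ for the closed unit ball.

## 3 The noise model and its monotone remainder

### 3.1 Instance- and label-dependent noise

To sample from $\bar D$, draw $(X,Y)\sim D$ and flip $Y$ with probability $\rho_Y(X)$. A bar marks any quantity computed under $\bar D$. We keep the standing assumption of MvRN.

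**Assumption 1.** The function $\kappa=1-\rho_1-\rho_{-1}$ is positive everywhere.

Put $\rho_{\max}=\frac12\sup_x(\rho_1(x)+\rho_{-1}(x))$, so that $\inf\kappa=1-2\rho_{\max}$. Conditioning on $Y$ gives $\bar\eta=(1-\rho_1)\eta+\rho_{-1}(1-\eta)$, that is,

$$
\bar\eta-\tfrac12=\kappa\cdot(\eta-\tfrac12)+\tfrac12(\rho_{-1}-\rho_1). \tag{2}
$$

Since $\bar\eta\ge\kappa\eta$ and $1-\bar\eta\ge\kappa(1-\eta)$, we have $\bar\pi\in(0,1)$.

### 3.2 The IDN and BCN⁺ models

**Definition 1 (IDN model).** The noise is *instance-dependent* if $\rho_1=\rho_{-1}$.

The second model involves a reference score $s^*\colon\mathcal X\to\mathbb R$. Call a function $h$ *monotone on* $A\subseteq\mathcal X$ if

$$
(\forall x,x'\in A)\quad s^*(x)\le s^*(x')\implies h(x)\le h(x'),
$$

and simply *monotone* if $A=\mathcal X$. In particular, a monotone function takes equal values at instances with equal scores.

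**Definition 2 (BCN⁺ model).** The noise is *generalised boundary consistent* if $\rho_y=f_y\circ s^*$ for some $f_{\pm1}\colon\mathbb R\to[0,1]$, and:

- (a) $\eta$ is monotone;
- (b) $\rho_{\pm1}$ are monotone on $\{\eta<\frac12\}$, and $-\rho_{\pm1}$ are monotone on $\{\eta>\frac12\}$;
- (c) $\rho_{-1}-\rho_1$ is monotone.

Every BCN⁺ model of MvRN satisfies this definition. Condition (a) is the contrapositive of their order-preservation condition. Conditions (b) and (c) are theirs, except that (b) asks nothing where $\eta=\frac12$.

### 3.3 Subtracting the clean class-probability function

The following lemma contains all that we need from the BCN⁺ model.

**Lemma 1.** *Under BCN⁺ noise, for every $c\in\mathbb R$, the function $\bar\eta-c\eta$ is monotone on $\{\kappa\ge c\}$.*

The reason is that subtracting $c\eta$ leaves the form of (2) intact:

$$
\bar\eta-c\eta=(\kappa-c)\cdot(\eta-\tfrac12)+\tfrac12(\rho_{-1}-\rho_1)+\tfrac12(1-c). \tag{3}
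$$

The product is nonpositive below the boundary and nonnegative above it, and both of its factors grow in magnitude away from the boundary. The second term is monotone by Condition (c).

## 4 Classification regret under the IDN model

### 4.1 Comparing the conditional regrets

Under IDN noise the last term of (2) vanishes. For losses of constant sum, corruption then just rescales each conditional regret.

**Proposition 2** (MvRN, Corollary 3 and Proposition 4). *Let the noise be IDN, and let $\ell_1+\ell_{-1}$ be constant. Then $\bar r=\kappa r$ for every scorer $s$, so $D$ and $\bar D$ have the same Bayes-optimal scorers. If $\rho_{\max}<\frac12$, then*

$$
\mathrm{reg}(s;D,\ell)\le\frac{\mathrm{reg}(s;\bar D,\ell)}{1-2\rho_{\max}}.
$$

*If also $\bar r\le B$, then for all $\alpha\in[0,1]$,*

$$
\mathrm{reg}(s;D,\ell)\le\big(B\cdot\mathbb E[1/\kappa]\big)^{\alpha}\cdot\left(\frac{\mathrm{reg}(s;\bar D,\ell)}{1-2\rho_{\max}}\right)^{1-\alpha}.
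$$

### 4.2 Relation to existing work

The pointwise argument is close to MvRN's alternative proof of their Corollary 3, and to their Appendix K on the zero-one loss. We include it for completeness. It needs neither their noise-corrected loss nor Hölder's inequality, because the bound for general $\alpha$ is a geometric mean of the cases $\alpha=0$ and $\alpha=1$.

## 5 AUC regret under the BCN⁺ model

### 5.1 Order preservation and the regret bound

Applied to two instances, Lemma 1 shows that corruption preserves strict order.

**Corollary 3** (MvRN, Proposition 7). *Under BCN⁺ noise, $\eta(x)<\eta(x')$ implies $\bar\eta(x)<\bar\eta(x')$. Hence $\eta=\phi\circ\bar\eta$ for a non-decreasing $\phi$.*

Applied to the whole space, it gives the main theorem.

**Theorem 4** (MvRN, Proposition 8). *Let $D$ be arbitrary, and let $\bar D$ arise from BCN⁺ noise with $\rho_{\max}<\frac12$. Then every scorer $s$ satisfies*

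$$
\mathrm{reg}_{\rm rank}(s;D)\le \frac{\bar\pi(1-\bar\pi)}{\pi(1-\pi)}\cdot\frac{1}{1-2\rho_{\max}}\cdot \mathrm{reg}_{\rm rank}(s;\bar D).
$$

To see why, fix $s$ and $M$. For monotone $\eta$, the quantity $\pi(1-\pi)\,\mathrm{reg}_{\rm rank}(s;D)$ is the value at $\eta$ of a linear functional $G_s$, which is nonnegative on monotone functions (Lemma 7). With $c=1-2\rho_{\max}$, the theorem therefore says just that $G_s(\bar\eta-c\eta)\ge0$.

**Remark.** For constant flip probabilities the remainder is constant and $G_s$ vanishes on it. The bound is then an equality, so its constant cannot be improved. Also, the proof uses Condition (b) only for the sum $\rho_1+\rho_{-1}$, so the two flip functions need not satisfy it separately.

### 5.2 Relation to existing work

MvRN reach Theorem 4 in four stages:

1. They expand $\bar\eta(x)-\bar\eta(x')$ in two ways, each with its own error term (their Lemma 17).
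2. They bound both errors, and show by cases on $f_{-1}$ that at least one has the required sign (their Lemma 18).
3. They deduce order preservation.
4. They import the pairwise regret formula, and compare its misranking indicators and its probability gaps separately, with additional cases for ties.

Identity (3) replaces the first two stages and leaves no error terms to estimate. Linearity replaces the last two, so Theorem 4 does not depend on Corollary 3.

Several ingredients are known. Identity (2) appears in Cannings et al. (2018, §4.1). MvRN also centre at $\frac12$ in their Appendix L.2, which proves order preservation under differentiability assumptions. Lemma 7 is a form of the classical link between the AUC and the Wilcoxon rank sum (see Clémençon and Vayatis, 2007), and of the regret formula of Clémençon et al. (2008). What we add is the subtraction of $c\eta$, which turns the quantitative bound into a monotonicity statement that can be checked by inspection.

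**Remark.** For $s^*(x)\le s^*(x')$, Lemma 1 gives

$$
\bar\eta(x')-\bar\eta(x)\ge\min\{\kappa(x),\kappa(x')\}\cdot(\eta(x')-\eta(x)). \tag{4}
$$

MvRN's Lemma 18 states this with a maximum, which is too strong. If $\eta(x)=0$, $\eta(x')=1$, $\rho_{\pm1}(x)=\frac14$ and $\rho_{\pm1}(x')=0$, it would give $\frac34\ge1$. Their argument does yield the minimum, which suffices for their conclusions.

## 6 Noisy SIMs and the Isotron

In this section, $\eta(x)=u(\langle w^*,x\rangle)$ belongs to $\mathrm{SIM}(L,W)$, and the noise is BCN⁺ with $s^*(x)=\langle w^*,x\rangle$. Each $f_y$ is $L_y$-Lipschitz.

### 6.1 The corrupted model is again a SIM

Lemma 1 with $c=0$ shows that the corrupted link is non-decreasing.

**Proposition 5** (cf. MvRN, Proposition 9). *We have $\bar\eta=\bar u\circ s^*$, where $\bar u=(1-f_1)u+f_{-1}(1-u)$. Moreover, $\bar\eta\in\mathrm{SIM}(K,W)$ for $K=L+\max(L_{-1},L_1)$.*

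This implies the original statement, which has $L+L_{-1}+L_1$ in place of $K$.

### 6.2 Consistency of the SLIsotron

The SLIsotron (Kakade et al., 2011) is the Lipschitz version of the Isotron (Kalai and Sastry, 2009). It learns a SIM without knowing the link, so by Proposition 5 it can be run directly on corrupted labels.

**Proposition 6** (MvRN, Proposition 10). *Let $\mathcal X=\mathbb B^d$, and draw $2n$ independent examples from $\bar D$, with labels recoded as $0$ and $1$. Run $n$ iterations of the SLIsotron on the first half. Let $\hat\eta$ be the iterate with least squared error on the second half. Then, as $n\to\infty$,*

$$
\mathrm{reg}_{\rm rank}(\hat\eta;D)\xrightarrow{\ \mathbb P\ }0.
$$

*If $f_1=f_{-1}$, then also $\mathrm{reg}(\operatorname{sign}(2\hat\eta-1);D,\ell^{01})\xrightarrow{\ \mathbb P\ }0$.*

## 7 Conclusion

BCN⁺ noise shrinks the class-probability function by the factor $1-2\rho_{\max}$ and adds a function that is monotone in the same score. The added function can only increase the unnormalised ranking regret, which gives the AUC bound of MvRN.

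## References

- S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. arXiv:1207.0268, 2012.
- T. I. Cannings, Y. Fan and R. J. Samworth. Classification with imperfect training labels. arXiv:1805.11505, 2018.
- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.
- S. Clémençon and N. Vayatis. Ranking the best instances. *Journal of Machine Learning Research*, 8, 2007.
- A. Ghosh, N. Manwani and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 160, 2015.
- S. Kakade, A. T. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011. arXiv:1104.2018.
- A. T. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.
- A. K. Menon, B. van Rooyen and N. Natarajan. Learning from binary labels with instance-dependent corruption. arXiv:1605.00751, 2016.
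- A. K. Menon, B. van Rooyen and N. Natarajan. Learning from binary labels with instance-dependent noise. *Machine Learning*, 107:1561–1595, 2018.
- A. K. Menon, B. van Rooyen, C. S. Ong and R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.
- N. Natarajan, I. S. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NIPS*, 2013.

## Appendix A: Helper results

Theorem 4 depends only on Lemmas 1 and 7.

### A.1 Linearity of the ranking regret

For a scorer $s$ and a bounded function $h$, define

$$
\sigma_s=\operatorname{sign}(s(X)-s(X')),\qquad G_s(h)=\tfrac14\,\mathbb E\big[(h(X)-h(X'))\cdot(\sigma_{s^*}-\sigma_s)\big].
$$

The functional $G_s$ is linear in $h$.

**Lemma 7.** *If $h$ is monotone, then $G_s(h)\ge0$. If $D$ has marginal $M$ and monotone $\eta$, then $G_s(\eta)=\pi(1-\pi)\,\mathrm{reg}_{\rm rank}(s;D)$.*

*Proof.* For monotone $h$ we have $(h(X)-h(X'))\,\sigma_{s^*}=|h(X)-h(X')|$. Since $|\sigma_s|\le1$, the first claim follows.

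Exchanging $X$ and $X'$ negates $\sigma_s$. Averaging over this exchange gives

$$
\pi(1-\pi)\big(1-2R_{\rm rank}(s;D)\big)=\mathbb E\big[\eta(X)(1-\eta(X'))\,\sigma_s\big]=\tfrac12\,\mathbb E\big[(\eta(X)-\eta(X'))\,\sigma_s\big].
$$

Hence $G_s(\eta)=\pi(1-\pi)\big(R_{\rm rank}(s;D)-R_{\rm rank}(s^*;D)\big)$. By the first claim this is nonnegative for every $s$, so $s^*$ is optimal and the difference of risks is the regret. ∎

### A.2 The SLIsotron guarantee

The following result is used only for Proposition 6. The arXiv version of the cited paper calls the algorithm L-Isotron.

**Theorem 8** (Kakade et al., 2011, Theorem 2, part 2). *Draw $n$ independent examples from a distribution on $\mathbb B^d\times[0,1]$ whose regression function $g$ lies in $\mathrm{SIM}(1,W)$. Let $h_t\colon\mathbb B^d\to[0,1]$ be the SLIsotron iterates. With probability at least $1-\delta$, some $t\le O\big((Wn/\log(n/\delta))^{1/4}\big)$ satisfies*

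$$
\mathbb E[(h_t-g)^2]\le O\Big(\big(W^2\log(n/\delta)/n\big)^{1/4}\Big).
$$

## Appendix B: Proofs of the main results

**Proof of Lemma 1.** We work on $\{\kappa\ge c\}$. By (3) and Condition (c), it suffices to show that $q=(\kappa-c)(\eta-\frac12)$ is monotone.

By Conditions (a) and (b), on $\{\eta>\frac12\}$ the function $q$ is a product of two nonnegative factors that are non-decreasing in the score. On $\{\eta<\frac12\}$, the function $-q=(\kappa-c)(\frac12-\eta)$ is a product of two nonnegative factors that are non-increasing in the score. So $q$ is monotone on each of these sets. Any other pair with $s^*(x)\le s^*(x')$ has $\eta(x)\le\frac12\le\eta(x')$, and hence $q(x)\le0\le q(x')$. ∎

**Proof of Proposition 2.** If $\ell_1+\ell_{-1}=C$, then $L(p,v)-\frac C2=(2p-1)(\ell_1(v)-\frac C2)$. Thus (2) gives

$$
L(\bar\eta,v)-\tfrac C2=\kappa\cdot\big(L(\eta,v)-\tfrac C2\big).
$$

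As $\kappa>0$, subtracting the infimum over $v$ yields $\bar r=\kappa r$. In particular, $\mathbb E[r]=0$ exactly when $\mathbb E[\bar r]=0$.

Now $\mathbb E[r]=\mathbb E[\bar r/\kappa]$ is at most $\mathbb E[\bar r]/(1-2\rho_{\max})$. When $\bar r\le B$, it is also at most $B\,\mathbb E[1/\kappa]$, and hence at most any weighted geometric mean of these two bounds. ∎

**Proof of Corollary 3.** If $\eta(x)<\eta(x')$, then $s^*(x)<s^*(x')$ by Condition (a). Lemma 1 with $c=\min\{\kappa(x),\kappa(x')\}>0$ gives (4), whose right side is positive. For the last claim, take $\phi(t)=\sup\{\eta(x):\bar\eta(x)\le t\}$, with $\sup\emptyset=0$. ∎

**Proof of Theorem 4.** Let $c=1-2\rho_{\max}$, so that $\kappa\ge c>0$ everywhere. By Condition (a) and Lemma 1, the functions $\eta$, $\bar\eta$ and $\bar\eta-c\eta$ are all monotone. By Lemma 7,

$$
\begin{aligned}
\bar\pi(1-\bar\pi)\,\mathrm{reg}_{\rm rank}(s;\bar D)
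&=c\,G_s(\eta)+G_s(\bar\eta-c\eta)\\
&\ge c\,\pi(1-\pi)\,\mathrm{reg}_{\rm rank}(s;D). \qquad\blacksquare
\end{aligned}
$$

**Proof of Proposition 5.** The formula for $\bar u$ restates (2). On $[0,1]^3$, the map $(p,a,b)\mapsto(1-a)p+b(1-p)$ has gradient $(1-a-b,\,-p,\,1-p)$. By the mean value theorem, for some $p\in[0,1]$,

$$
|\bar u(z)-\bar u(z')|\le\big(L+pL_1+(1-p)L_{-1}\big)|z-z'|\le K|z-z'|.
$$

By Lemma 1 with $c=0$, $\bar u$ is non-decreasing on $Z=s^*(\mathcal X)$. It therefore agrees on $Z$ with

$$
z\mapsto\min\Big\{1,\ \inf_{z'\in Z}\big[\bar u(z')+K\max(z-z',0)\big]\Big\},
$$

which is a non-decreasing, $K$-Lipschitz function from $\mathbb R$ to $[0,1]$. ∎

**Proof of Proposition 6.** The function $\kappa$ is continuous and positive on the compact ball, so $c=1-2\rho_{\max}>0$. By Proposition 5 and a rescaling of the link, $\bar\eta\in\mathrm{SIM}(1,\max(1,KW))$.

Apply Theorem 8 with $\delta=1/n$. For large $n$, with probability at least $1-1/n$, one of the first $n$ iterates has $\mathbb E[(h_t-\bar\eta)^2]=o(1)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, all $n$ held-out mean squared errors are within $\sqrt{\log(2n^2)/(2n)}$ of their expectations. These expectations equal $\mathbb E[(h_t-\bar\eta)^2]$ plus a common constant. Hence

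$$
\varepsilon:=\mathbb E|\hat\eta-\bar\eta|\le\big(\mathbb E[(\hat\eta-\bar\eta)^2]\big)^{1/2}\xrightarrow{\ \mathbb P\ }0.
$$

What remains are the standard plug-in estimates (cf. Agarwal, 2012). For ranking, take $s=\hat\eta$. Then $G_s(\hat\eta)\le0$, because $(\hat\eta(X)-\hat\eta(X'))\,\sigma_s=|\hat\eta(X)-\hat\eta(X')|$. Also $G_s(h)\le\mathbb E|h|$ for every bounded $h$. So Theorem 4 and Lemma 7 give

$$
c\,\pi(1-\pi)\,\mathrm{reg}_{\rm rank}(\hat\eta;D)\le G_s(\bar\eta)\le G_s(\bar\eta-\hat\eta)\le\varepsilon.
$$

For classification, take $s=\operatorname{sign}(2\hat\eta-1)$ and the zero-one loss. Where $s=\operatorname{sign}(2\bar\eta-1)$ we have $\bar r=0$. Elsewhere, $\bar r\le|2\bar\eta-1|\le2|\bar\eta-\hat\eta|$. If $f_1=f_{-1}$, Proposition 2 now gives $\mathrm{reg}(s;D,\ell^{01})\le2\varepsilon/c$. ∎
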